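\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{Chaining Error Bounds for Off-Policy Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Temporal-difference (TD) learning with function approximation can diverge when it evaluates one policy from the data of another. Chained TD, due to Schmitt, Shawe-Taylor and van Hasselt, avoids this by training a sequence of value functions, each bootstrapping from its predecessor. They showed that its expected updates converge and computed the bias of the limit. Their argument studies the spectrum of the joint update matrix.

We give a simpler, self-contained proof. It rests on one inequality from adaptive filtering, obtained by expanding a square: the total squared error of a learner is at most that of its targets, plus a term for its initialization. Chaining this inequality proves convergence without eigenvalues, contraction constants or a perturbation lemma. It also gives an explicit step size that works for every discount, target policy and chain length, and that is the best possible with this generality.
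\end{abstract}

\noindent
An agent often needs the value of a policy that it is not following. Off-policy TD is the natural way to learn it, but with linear features its parameters may grow without bound \citep{baird}. \citet{schmitt} proposed a remedy. The first value function in a chain evaluates the behaviour policy. Each later one, or \emph{link}, learns one more step of the target policy by bootstrapping from the link before it.

Their main result is that the expected updates of such a chain converge, whether the links are trained in turn or all at once, and that under a spectral condition the limits approach the off-policy TD solution along the chain. We state this as Theorem~\ref{thm:main} and prove all of it under the same assumptions.

The idea is to follow the squared error of each link \emph{summed over time}. The first link feeds at most a fraction $\gamma^2$ of this sum back to itself, so its sum is finite. Each later link receives at most a constant multiple of its predecessor's sum, so its sum is finite too. Hence all errors tend to zero.

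\section{Background}

Consider a finite Markov decision process with discount $\gamma\in[0,1)$. The behaviour policy $\mu$ and the target policy $\pi$ have transition matrices $P_\mu,P_\pi$ and expected reward vectors $r_\mu,r_\pi$. Values are approximated by $\Phi\theta$, where row $s$ of $\Phi$ is the feature vector $\phi(s)^\top$. As in \citet{schmitt}, the columns of $\Phi$ are linearly independent, and the stationary distribution $d$ of $\mu$ is positive in every state. Thus $d^\top P_\mu=d^\top$ and $D:=\operatorname{diag}(d)$ is invertible.

We write $|x|$ for the Euclidean norm of a parameter vector. For value vectors we use $\langle u,v\rangle:=u^\top Dv$ and $\|v\|^2:=\langle v,v\rangle$. The spectral radius is $\rho(\cdot)$. Put
\begin{align*}
X&:=\Phi^\top D\Phi, & A_\mu&:=\Phi^\top D(I-\gamma P_\mu)\Phi, & b_\mu&:=\Phi^\top Dr_\mu,\\
Y&:=\Phi^\top DP_\pi\Phi, & A_\pi&:=X-\gamma Y, & b_\pi&:=\Phi^\top Dr_\pi .
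\end{align*}
The projection onto the features is $\Pi:=\Phi X^{-1}\Phi^\top D$. When $A_\pi$ is invertible, the \emph{off-policy TD solution} is $\theta_\pi:=A_\pi^{-1}b_\pi$.

\citet{schmitt} analyse the chain as a Richardson iteration with a block triangular matrix. \citet{wu} develop a related spectral view of TD and target networks. Letting stability pass from one link to the next is an idea of \citet{deasis}, whose fixed-horizon chains start from the zero function. They sketch it for linear prediction, while their formal theorems concern control and use further assumptions. The contraction arguments of \citet{asadi} and \citet{werf} for frozen targets need the influence of the target to be small, which is not assumed here.

Our ingredients are known. Lemma~\ref{lem:energy} is the expected-update form of the error-energy bound for the least-mean-squares filter \citep{hassibi,sayed}, and closing a feedback loop with such a bound is the small-gain argument of \citet{zames}. The first inequality in~\eqref{eq:jensen} is from \citet{tsitsiklis}. Squared parameter distances were telescoped for a single TD learner by \citet{schapire} and by \citet{bhandari}, the latter with a step size proportional to $1-\gamma$. The subtraction in Proposition~\ref{prop:bias} is standard and appears for fitted value iteration in \citet{asadi}. Our contribution is to observe that one energy bound handles the on-policy link, the off-policy links and their interaction.

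\section{Chained TD and Its Guarantee}

A chain has parameters $\theta^0,\dots,\theta^K$. Link $0$ runs on-policy TD. Link $k\ge1$ runs importance-weighted TD with its bootstrap value taken from link $k-1$. With step size $\alpha$, the expected updates are
\begin{align}
\theta^0_{t+1}&=\theta^0_t+\alpha\,(b_\mu-A_\mu\theta^0_t),\label{eq:first}\\
\theta^k_{t+1}&=\theta^k_t+\alpha\,(b_\pi+\gamma Y\theta^{k-1}_t-X\theta^k_t),\qquad 1\le k\le K.\label{eq:later}
\end{align}
\emph{Concurrent} estimation applies all of them at every step. \emph{Sequential} estimation runs one link at a time, with $\theta^{k-1}_t$ in~\eqref{eq:later} replaced by the limit that link $k-1$ has reached.

Fix any $L>0$ such that
\begin{equation}\label{eq:L}
\|\Phi x\|^2\le L|x|^2\quad\text{for all }x.
\end{equation}
By Cauchy--Schwarz, $L=\max_s|\phi(s)|^2$ will do. The following theorem collects Propositions 2, 3, 4, 6 and 7 of \citet{schmitt}, with an explicit range in place of their sufficiently small step size. Like those propositions, it concerns the expected updates.

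\begin{theorem}\label{thm:main}
For every chain length $K$ the following hold.
\begin{enumerate}
\item[(a)] The matrices $X$ and $A_\mu$ are invertible, and the unique fixed point of~\eqref{eq:first}--\eqref{eq:later} is
\begin{equation}\label{eq:fixed}
\theta^0_*=A_\mu^{-1}b_\mu,\qquad \theta^k_*=X^{-1}(b_\pi+\gamma Y\theta^{k-1}_*).
\end{equation}
\item[(b)] Let $G:=\gamma X^{-1}Y$. If $A_\pi$ is invertible, then
\[
\theta^k_*-\theta_\pi=G^k(\theta^0_*-\theta_\pi).
\]
We always have $\rho(G)=\rho(\gamma\Pi P_\pi)$. If this number is below $1$, then $A_\pi$ is invertible and $\theta^k_*\to\theta_\pi$ as $k\to\infty$. All of this remains true when the recursion~\eqref{eq:fixed} starts from an arbitrary vector $\theta^0_*$.
\item[(c)] If $0<\alpha\le1/L$, then from any initialization, under both sequential and concurrent estimation, $\theta^k_t\to\theta^k_*$ as $t\to\infty$ for every $k\le K$.
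\end{enumerate}
\end{theorem}

\section{Analysis}

The proof has three steps.
\begin{enumerate}
\item Section~\ref{sec:energy} bounds the error of one learner by the error of its targets.
\item Sections~\ref{sec:fixed} and~\ref{sec:bias} find the fixed points and their bias, proving (a) and (b).
\item Section~\ref{sec:conv} applies the bound to each link, proving (c).
\end{enumerate}
We need one fact about the transitions. For a stochastic matrix $P$, Jensen's inequality gives $\|Pv\|^2\le\sum_{s}(d^\top P)(s)\,v(s)^2$. Hence
\begin{equation}\label{eq:jensen}
\|P_\mu v\|^2\le\|v\|^2,\qquad \|P_\pi v\|^2\le c\,\|v\|^2,
\qquad\text{where } c:=\max_s\frac{(d^\top P_\pi)(s)}{d(s)} .
\end{equation}
It only matters that $c$ is finite.

\subsection{Viewing Expected TD as an Adaptive Filter}\label{sec:energy}

Every link takes least-squares steps towards a target that may move. In the next lemma, $e_t$ stands for the error in its parameters and $g_t$ for the error in its target. The sequence $g_t$ is arbitrary, and in particular it may depend on $e_t$.

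\begin{lemma}\label{lem:energy}
Let $0<\alpha\le1/L$ and $e_{t+1}=e_t+\alpha\,\Phi^\top D(g_t-\Phi e_t)$. Then for every $T$,
\[
\sum_{t<T}\|\Phi e_t\|^2\;\le\;\frac{|e_0|^2}{\alpha}+\sum_{t<T}\|g_t\|^2 .
\]
\end{lemma}

\begin{proof}
Put $\delta:=g_t-\Phi e_t$ and $u:=\Phi^\top D\delta$. By~\eqref{eq:L}, $|u|^2=\langle\Phi u,\delta\rangle\le\sqrt L\,|u|\,\|\delta\|$, so $\alpha|u|^2\le\|\delta\|^2$. Therefore
\begin{align*}
\frac{|e_{t+1}|^2-|e_t|^2}{\alpha}
&=2\langle\Phi e_t,\delta\rangle+\alpha|u|^2\\
&\le2\langle\Phi e_t,\delta\rangle+\|\delta\|^2
=\|g_t\|^2-\|\Phi e_t\|^2 .
\end{align*}
Sum over $t<T$ and use $|e_T|^2\ge0$.
\end{proof}

\subsection{Fixed Point Recursion}\label{sec:fixed}

\begin{proposition}\label{prop:fixed}
$X$ and $A_\mu$ are invertible, and~\eqref{eq:fixed} is the only fixed point of~\eqref{eq:first}--\eqref{eq:later}.
\end{proposition}

\begin{proof}
If $A_\mu x=0$, then $v:=\Phi x$ satisfies $\|v\|^2=\gamma\langle v,P_\mu v\rangle\le\gamma\|v\|^2$ by~\eqref{eq:jensen}. So $v=0$, and hence $x=0$. The case $\gamma=0$ covers $X$. Setting the increments in~\eqref{eq:first}--\eqref{eq:later} to zero is now equivalent to~\eqref{eq:fixed}.
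\end{proof}

\subsection{Bias}\label{sec:bias}

In this subsection $\theta^0_*$ may be any vector.

\begin{proposition}\label{prop:bias}
If $A_\pi$ is invertible, then $\theta^k_*-\theta_\pi=G^k(\theta^0_*-\theta_\pi)$.
\end{proposition}

\begin{proof}
The equation $A_\pi\theta_\pi=b_\pi$ says that $\theta_\pi=X^{-1}(b_\pi+\gamma Y\theta_\pi)$. Subtracting it from~\eqref{eq:fixed} gives $\theta^k_*-\theta_\pi=G(\theta^{k-1}_*-\theta_\pi)$.
\end{proof}

Eigenvalues enter only through the next statement, whose hypothesis is itself spectral.

\begin{proposition}\label{prop:limit}
$\rho(G)=\rho(\gamma\Pi P_\pi)$. If this number is below $1$, then $A_\pi$ is invertible and $\theta^k_*\to\theta_\pi$.
\end{proposition}

\begin{proof}
With $C:=\gamma X^{-1}\Phi^\top DP_\pi$ we have $G=C\Phi$ and $\gamma\Pi P_\pi=\Phi C$. For a nonzero eigenvalue, $\Phi$ maps eigenvectors of $C\Phi$ to eigenvectors of $\Phi C$, and $C$ does the reverse. So the two radii agree. If they are below $1$, then $A_\pi=X(I-G)$ is invertible and $G^k\to0$; this last, standard fact is proved in Appendix~\ref{app:powers}. Now apply Proposition~\ref{prop:bias}.
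\end{proof}

\subsection{Convergence}\label{sec:conv}

Let $0<\alpha\le1/L$ and define
\[
e^k_t:=\theta^k_t-\theta^k_*,\qquad E_k(T):=\sum_{t<T}\|\Phi e^k_t\|^2 .
\]
It suffices to show that $E_k(T)$ is bounded in $T$. Then $\Phi e^k_t\to0$, and so $e^k_t=X^{-1}\Phi^\top D\,\Phi e^k_t\to0$.

\paragraph{Sequential Estimation}
Here only the first link has a moving target.

\begin{proposition}\label{prop:seq}
Under sequential estimation, $\theta^k_t\to\theta^k_*$ for every $k$.
\end{proposition}

\begin{proof}
Substituting $b_\mu=A_\mu\theta^0_*$ in~\eqref{eq:first} gives the recursion of Lemma~\ref{lem:energy} for $e^0_t$, with $g_t=\gamma P_\mu\Phi e^0_t$. By~\eqref{eq:jensen},
\begin{equation}\label{eq:E0}
E_0(T)\le|e^0_0|^2/\alpha+\gamma^2E_0(T).
\end{equation}
Since $\gamma<1$, $E_0(T)$ is bounded. Once link $k-1$ is frozen at $\theta^{k-1}_*$, the error $e^k_t$ obeys the same recursion with $g_t=0$, so $E_k(T)\le|e^k_0|^2/\alpha$.
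\end{proof}

\paragraph{Concurrent Estimation}
Letting the predecessor move adds one term to the bound.

\begin{proposition}\label{prop:con}
Under concurrent estimation, $\theta^k_t\to\theta^k_*$ for every $k$.
\end{proposition}

\begin{proof}
Link $0$ is unchanged, so $E_0(T)$ is bounded by~\eqref{eq:E0}. For $k\ge1$, substituting $b_\pi=X\theta^k_*-\gamma Y\theta^{k-1}_*$ in~\eqref{eq:later} gives the recursion of Lemma~\ref{lem:energy} for $e^k_t$, with $g_t=\gamma P_\pi\Phi e^{k-1}_t$. By~\eqref{eq:jensen},
\begin{equation}\label{eq:Ek}
E_k(T)\le|e^k_0|^2/\alpha+\gamma^2c\,E_{k-1}(T).
\end{equation}
By induction every $E_k(T)$ is bounded.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Comparative Study}

\subsection{What Each Proof Requires}

Written out in full, the spectral proof of (c) shows that $A_\mu$ and $X$ are positive definite and deduces that their eigenvalues have positive real part. It then assembles the joint update matrix $M$, reads off its spectrum from the diagonal blocks, and chooses $\alpha$ with $\rho(I-\alpha M)<1$. Finally it needs a theorem, such as the Jordan form or Gelfand's formula, to control the powers of a matrix that need not be diagonalizable.

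One can instead complete the link-by-link sketch of \citet{deasis}. This takes a strict contraction constant for each link, including the nonsymmetric on-policy one, obtained from a lower bound on its quadratic form and an upper bound on its norm. It also takes a perturbation lemma saying that a contraction driven by a convergent input converges.

Lemma~\ref{lem:energy} replaces both lists. It never shows that a step shrinks the error, so it needs no contraction constant. It allows arbitrary targets, so it needs no perturbation argument. The spectral route does give information that ours does not, namely the exact step-size threshold and asymptotic rate of a given instance. Neither is part of the theorem.

\subsection{Diagnostic Examples}

\paragraph{One State and a Three-Cycle}
The proof in \citet{schmitt} treats the eigenvalues of $M$ as positive numbers and diagonalizes $I-\alpha M$. Both steps need the repairs described above. Let $0<\gamma<1$. With one state, $\phi=1$ and $K=2$,
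\[
M=\begin{bmatrix}1-\gamma&0&0\\-\gamma&1&0\\0&-\gamma&1\end{bmatrix}.
\]
The eigenvalue $1$ is double while $M-I$ has rank two, so $M$ is not diagonalizable. On a deterministic three-cycle with $\Phi=I$, the block $A_\mu$ has the non-real eigenvalues $(1-\gamma\omega)/3$, where $\omega$ is a primitive cube root of unity. Our proof needs no special treatment of either case.

\paragraph{Two Alternating States}
The bound $1/L$ cannot be raised without knowing the discount. Let $\mu$ alternate between two states with features $1$ and $-1$. Then $L=1$ satisfies~\eqref{eq:L}, $A_\mu=1+\gamma$, and
\[
e^0_{t+1}=\bigl(1-\alpha(1+\gamma)\bigr)e^0_t .
\]
For any $\alpha>1$ there is a $\gamma<1$ with $\alpha(1+\gamma)>2$, and then every nonzero initial error diverges.

\paragraph{Baird's MDP}
In its textbook form \citep{sutton} this example has seven states and eight features, so the columns of $\Phi$ are dependent. Appendix~\ref{app:dependent} shows that convergence holds nonetheless. Every state has $|\phi(s)|^2=5$, so expected chained TD converges for $0<\alpha\le1/5$, whatever the rewards, discount and chain length.

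\section{Conclusion}

The convergence of expected chained TD comes down to inequalities~\eqref{eq:E0} and~\eqref{eq:Ek}, which are two instances of one lemma. They show three things.
\begin{itemize}
\item Stationarity and $\gamma<1$ are needed only for the first link, the only one that bootstraps from itself.
\item The single step size $1/L$ serves every discount, target policy and chain length.
\item The mismatch between the policies enters the error bound only through the factor $\gamma^2c$ per link. The bound can therefore grow along the chain, which is consistent with the early oscillations that \citet{schmitt} report for concurrent estimation.
\end{itemize}
A natural next question is whether the sampled updates, which we have not analysed, admit an equally short treatment.

\appendix
\section*{Appendix}

\section{Details on Vanishing Powers}\label{app:powers}

Proposition~\ref{prop:limit} uses the following textbook fact. Parts (a) and (c) of the theorem do not depend on it.

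\begin{lemma}
If $\rho(G)<1$, then $G^k\to0$.
\end{lemma}

\begin{proof}
Call a complex vector $x$ \emph{summable} if $\sum_k|G^kx|<\infty$. Suppose that $|\lambda|<1$ and that $y=(G-\lambda I)x$ is summable. From $G^{k+1}x=\lambda G^kx+G^ky$ we get, for every $N$,
\[
(1-|\lambda|)\sum_{k\le N}|G^kx|\le|x|+\sum_k|G^ky|,
\]
so $x$ is summable. Now let $x$ be arbitrary. By Cayley--Hamilton, $\prod_i(G-\lambda_iI)x=0$, where the $\lambda_i$ are the eigenvalues of $G$ with multiplicity. The zero vector is summable, and removing the factors one at a time shows that $x$ is too. Hence $G^kx\to0$.
\end{proof}

\section{Details on Finite Training Windows}

The case $g_t=0$ of Lemma~\ref{lem:energy} shows that $(I-\alpha X)^N\to0$ as $N\to\infty$. Freeze the predecessor of link $k$ at any vector $w$ and put $z:=X^{-1}(b_\pi+\gamma Yw)$. After $N$ steps,
\[
\theta^k_N=z+(I-\alpha X)^N(\theta^k_0-z),
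\]
so the link converges to $z$.

In practice sequential estimation gives each link only $N$ steps, and may initialize it at its predecessor's output. These outputs tend to $\theta^k_*$ as $N\to\infty$. For $k=0$ this is Proposition~\ref{prop:seq}. If it holds for $k-1$, then $w\to\theta^{k-1}_*$ and $z\to\theta^k_*$, while $\theta^k_0$ stays bounded. The display then gives the claim for $k$.

\section{Details on Dependent Features}\label{app:dependent}

Suppose that $\Phi\ne0$ has dependent columns. Let the columns of $Q$ be an orthonormal basis of the range of $\Phi^\top$, so that $\Phi=\Phi QQ^\top$. Every increment in~\eqref{eq:first}--\eqref{eq:later} lies in this range, so $(I-QQ^\top)\theta^k_t$ is constant in $t$. The coordinates $Q^\top\theta^k_t$ follow the same updates with feature matrix $\Phi Q$, which has independent columns and satisfies~\eqref{eq:L} with the same $L$. By Theorem~\ref{thm:main} they converge for $0<\alpha\le1/L$. Hence $\theta^k_t$ converges, and the limit of $\Phi\theta^k_t$ does not depend on the initialization.

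\end{document}
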